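\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm, hyperref}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{The Last Read in the DNA Coverage Depth Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In DNA data storage, all recovery balanced codes of dimension $k$ need $k$ reads on average to retrieve a strand, and higher moments have been proposed as a way of telling them apart. We show that, among recovery balanced codes of given length and dimension, MDS codes minimize every moment. We then characterize the recovery balanced codes that meet this bound to first order as $k\to\infty$, on average over the encoded strands. They are the codes for which shortening at one coordinate changes the expected retrieval times by $o(\sqrt{k})$ in root mean square. The characterization follows from our main theorem, which holds for every linear code, with no assumption on balance, symmetry, rate or field size. It bounds the average fluctuation of the retrieval times, from above and from below, in terms of the distribution of the read that completes the retrieval.
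\end{abstract}

\bigskip

\section{Introduction}

A DNA archive is an unordered pool of short strands, and a sequencer accesses it by reading strands at random. The cost of retrieving data is therefore a waiting time, whose distribution depends on the code used to write the pool. The study of this waiting time for a single requested strand is the \emph{random access coverage depth problem} of~\cite{cover}.

In the standard model, the strands are the columns of a rank $k$ matrix $G\in\F_q^{k\times n}$, and each read returns a uniformly random column. Let $\tau_j$ be the number of reads after which the $j$-th column lies in the span of those seen so far. When $G$ is systematic, $\tau_1,\dots,\tau_k$ are the retrieval times of the information strands. Most of the literature concerns expectations; see~\cite{first,wang,fountain,ensembles} for recent constructions and bounds. A code is \emph{recovery balanced} if $\E[\tau_j]$ does not depend on $j$, in which case it equals $k$. This class was introduced in~\cite{comb}, contains the MDS, Hamming and simplex codes, and was recently shown to be closed under duality~\cite{matroid}.

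Bodur, Lia, L\'opez, Ludhani, Ravagnani and Seccia~\cite{source} asked which properties set such codes apart. They gave formulas for all the moments of the retrieval time, and found that the Hamming and simplex codes of length $7$ have larger variance than MDS codes with the same parameters. Can a recovery balanced code have smaller moments than an MDS code? And in large dimension, which codes do the higher moments separate from MDS codes?

The answer to the first question is no. We answer the second one, to first order, in terms of the \emph{last read}. Let $\kappa(j,l)$ be the probability that read number $\tau_j$ returns column $l$, and let
\begin{equation}\label{eq:gamma}
\gamma(G)=\frac1k\sum_{j\ne l}\kappa(j,l)^2,
\end{equation}
where the sum is over ordered pairs. In an MDS code of large dimension, a strand is retrieved either by reading it or at an almost deterministic deadline. In Section~\ref{sec:last} we define a normalized average distance $\sigma(G)$ from this behaviour, allowing each column its own deadline. Our main theorem states that, for an absolute constant $C$, every $G$ with $k<n$ and no zero column satisfies
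\begin{equation}\label{eq:intro}
\frac{\gamma(G)}{160}\ \le\ \sigma(G)\ \le\ \frac{C}{\bigl(\log(2/\gamma(G))\bigr)^{1/5}}.
\end{equation}

The closest earlier result is due to Kalai~\cite{kalai}. He proved that a monotone Boolean function, with critical probability bounded away from $0$ and $1$, has a sharp threshold if and only if all its Shapley--Shubik indices are small. The numbers $\kappa(j,l)$ are such indices, and for rates bounded away from $0$ the qualitative content of~\eqref{eq:intro} follows from Kalai's theorem, one column at a time. Sharp thresholds were also used in~\cite{kudekar} to show that doubly transitive codes of constant rate achieve erasure capacity under bit decoding, and far more precise estimates are now known for Reed--Muller codes~\cite{scaling}. The point of~\eqref{eq:intro} is that it needs no symmetry and remains valid as the rate tends to $0$, at any speed. This is the regime of the simplex and quasi-arc codes in~\cite{source}. There the column-by-column statement is false (Example~\ref{ex:spike}), and the proof has to use the linear relations among all the columns.

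The paper is organized as follows. In Section~\ref{sec:moments} we prove the exact moment bounds for recovery balanced codes. In Section~\ref{sec:last} we study the matrix $(\kappa(j,l))$, state the main theorem and prove its lower bound. The upper bound, which is the harder half, is proved in Section~\ref{sec:upper}. In Section~\ref{sec:mds} we deduce the characterization of the recovery balanced codes with the asymptotic moments of MDS codes. It shows that any first-order difference from an MDS code in the averaged higher moments is already visible in the \emph{first} moments of the shortened codes. We close with some examples.

\section{Moments of recovery balanced codes}\label{sec:moments}

We first fix the notation. Throughout, $G\in\F_q^{k\times n}$ has rank $k$, with $1\le k<n$, and its columns $G^1,\dots,G^n$ are nonzero. We write $[n]=\{1,\dots,n\}$ and, for $A\subseteq[n]$,
\[
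\cl(A)=\{j\in[n] : G^j\in\langle G^l : l\in A\rangle\}.
\]
A \emph{$p$-random} subset contains each element independently with probability $p$. Logarithms are natural, and the constants in $O(\cdot)$ are absolute. We use the Harris and Efron--Stein inequalities and the Margulis--Russo formula, for which we refer to~\cite{blm}.

By~\cite[Theorem 1]{comb}, every $[n,k]_q$ code satisfies
\begin{equation}\label{eq:sum}
\sum_{j=1}^n\E[\tau_j]=kn.
\end{equation}
Let $\mu=\mu_{n,k}$ be the number of reads until either a prescribed column or $k$ distinct columns have appeared. This is the retrieval time of any column of an $[n,k]$ MDS code, over any field where one exists. Finally, list the columns other than $j$ in uniformly random order, and let $D_j$ be the length of the shortest initial segment whose span contains $G^j$. We set $D_j=n$ if there is none.

\begin{proposition}\label{prop:moments}
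Let $G$ be recovery balanced, and let $\nu$ be a geometric random variable on $\{1,2,\dots\}$ with mean $k$. For all $j\in[n]$ and all integers $m\ge1$ we have
\[
\E[\mu^m]\le\E[\tau_j^m]\le\E[\nu^m]
\qquad\text{and}\qquad
\Var[\tau_j]\ge\Var[\mu]+\E[(D_j-k)^2].
\]
\end{proposition}

\begin{proof}
Let $a_s=\PP[D_j>s]$, and let $N_s$ be the read at which the $s$-th distinct column appears. If the first $r$ reads contain exactly $s$ distinct columns, they avoid $j$ with probability $(n-s)/n$. This is also the probability that the next read is new. Hence $\PP[\tau_j>r]=\sum_s a_s\,\PP[N_{s+1}=r+1]$, and the tail-sum formula gives
\[
\E[\tau_j^m]=\sum_{s=0}^{n-1}a_sw_s,\qquad w_s=\E\bigl[N_{s+1}^m-(N_{s+1}-1)^m\bigr].
\]
The case $m=1$ shows that $\sum_sa_s=\E[D_j]=k$. For an MDS code, $a_s=\one[s<k]$. With $\bar w=(w_{k-1}+w_k)/2$ we therefore have
\[
\E[\tau_j^m]-\E[\mu^m]=\sum_{s=0}^{n-1}\bigl(a_s-\one[s<k]\bigr)(w_s-\bar w).
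\]
Every term is nonnegative, because $w_s$ is nondecreasing. For $m=2$ we have $w_{s+1}-w_s\ge2$, so the sum is at least $\sum_s|a_s-\one[s<k]|\cdot|2s+1-2k|=\E[(D_j-k)^2]$.

The upper bound is the classical ``new better than used'' argument~\cite{barlow}. Let $u_r=\E[(\tau_j-r)^+]$. Earlier reads can only help, so $u_r\le k\,\PP[\tau_j>r]=k(u_r-u_{r+1})$. Thus $u_r\le k(1-1/k)^r=\E[(\nu-r)^+]$. On the nonnegative integers, $x^m$ is a nonnegative combination of the functions $(x-r)^+$, and the claim follows.
\end{proof}

The upper bound is attained by repeating the identity matrix. In the other direction, $\Var[\tau_j]=\Var[\mu]$ for all $j$ forces $D_j=k$ for all $j$, so that the code is MDS. The rest of the paper identifies the codes that come close to equality.

\section{The last read}\label{sec:last}

In this section and the next one, $G$ need not be recovery balanced. We work in continuous time: each column is read at the points of its own Poisson process of rate $1$, independently of the others. Let $S_t$ be the set of columns read by time $t$, let $\xi_j$ be the time of the first read of $j$, and let $T_j$ be the first time at which $j\in\cl(S_t)$. Given $\tau_j$, the variable $nT_j$ is a sum of $\tau_j$ independent exponentials of mean $1$. Hence
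\begin{equation}\label{eq:poisson}
R_j:=\E[T_j]=\frac{\E[\tau_j]}{n}\in(0,1],\qquad \sum_{j}R_j=k,\qquad \E[(nT_j-\tau_j)^2]=\E[\tau_j].
\end{equation}
Define the \emph{deadline} $t_j=-\log(1-R_j)\in(0,\infty]$ and let $T_j^*=\min\{\xi_j,t_j\}$. The deadline is chosen so that $\E[T_j^*]=R_j$. We let
\[
\sigma_j=\E|T_j-T_j^*|\le 2R_j,\qquad \sigma(G)=\frac1k\sum_{j=1}^n\sigma_j\le2 .
\]

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that every matrix $G\in\F_q^{k\times n}$ of rank $k<n$ without zero columns satisfies
\[
\frac{\gamma(G)}{160}\le\sigma(G)\le\frac{C}{\bigl(\log(2/\gamma(G))\bigr)^{1/5}}.
\]
\end{theorem}

\subsection{The last read matrix}

For $A\subseteq[n]$, the process \emph{started from $A$} is $(A\cup S_t)_{t\ge0}$. Let $T_j(A)$ be the first time at which $j\in\cl(A\cup S_t)$, and let $\rho_j(A)=\E[T_j(A)]$. The function $\rho_j$ is nonincreasing, satisfies $\rho_j(\emptyset)=R_j$, and vanishes exactly when $j\in\cl(A)$. By the Markov property,
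\begin{equation}\label{eq:drift}
\E[\rho_j(A\cup S_t)]=\E[(T_j(A)-t)^+]\ge\rho_j(A)-t .
\end{equation}
Stopping when $\rho_j$ first falls below $y>0$ gives
\begin{equation}\label{eq:occupation}
\E\int_0^\infty\one[0<\rho_j(A\cup S_t)<y]\,dt\le y .
\end{equation}
Disjoint time intervals are independent and $\PP[T_j>2R_j]\le1/2$, so
\begin{equation}\label{eq:tail}
\PP[T_j>t+x]\le\PP[T_j>t]\,\PP[T_j>x],\qquad \PP[T_j>x]\le2^{1-x/(2R_j)}.
\end{equation}

We write $j\parallel_A l$ if $j\notin\cl(A)$ and $j\in\cl(A\cup\{l\})$. This means that $G^j$ and $G^l$ are nonzero and proportional modulo the span of the columns in $A$. In particular, $\parallel_A$ is an equivalence relation on $[n]\setminus\cl(A)$. Let $K_A$ be the $n\times n$ matrix with entries
\begin{equation}\label{eq:kappa}
\kappa_A(j,l)=\rho_j(A)-\rho_j(A\cup\{l\})=\int_0^\infty\PP[j\parallel_{A\cup S_t}l]\,dt .
\end{equation}
Column $l$ is read at rate $1$, and its read completes the retrieval of $j$ precisely when the two columns are related. Hence $\kappa_A(j,l)$ is the probability that $l$ is the last read for $j$ in the process started from $A$. In particular, the rows of $K_A$ sum to at most $1$, and $\kappa_\emptyset=\kappa$. Moreover $\kappa(j,l)\le\kappa(j,j)=R_j$, which gives $\gamma(G)\le1$. Since $k<n$, we also have $\gamma(G)>0$.

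The next lemma shows that $\kappa$ controls the correlations between the functions $\rho_j$.

\begin{lemma}\label{lem:variance}
For all $Q\subseteq[n]$ and $w>0$ we have
\[
\Var\Bigl[\sum_{j\in Q}\rho_j(S_w)\Bigr]\le w\sum_{j,l\in Q}\kappa(j,l).
\]
\end{lemma}

\begin{proof}
The indicator matrix of $\parallel_A$ consists of disjoint all-one diagonal blocks, and so is positive semidefinite. By~\eqref{eq:kappa}, the matrix $K_A$ is symmetric and positive semidefinite. Its entries are nonnegative and its row sums are at most $1$, so its eigenvalues lie in $[0,1]$.

Let $F=\sum_{j\in Q}\rho_j$. Then $F(A)-F(A\cup\{l\})$ is the $l$-th entry of $K_A\one_Q$. The set $S_w$ is $p$-random with $p=1-e^{-w}\le w$, and the Efron--Stein inequality gives
\begin{align*}
\Var[F(S_w)]&\le p(1-p)\sum_l\E\bigl[(F(S_w\setminus\{l\})-F(S_w\cup\{l\}))^2\bigr]\\
&=p\,\E\|K_{S_w}\one_Q\|^2\le w\,\E\bigl[\one_Q^{\top}K_{S_w}\one_Q\bigr].
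\end{align*}
Finally, $\E[\kappa_{S_w}(j,l)]=\int_w^\infty\PP[j\parallel_{S_t}l]\,dt\le\kappa(j,l)$.
\end{proof}

\subsection{The lower bound}

Let $U_j\le\infty$ be the first time at which $j\in\cl(S_t\setminus\{j\})$, and let $Y_j=1-e^{-U_j}$. Then $T_j=\min\{\xi_j,U_j\}$, with $\xi_j$ independent of $U_j$. For $p<1$ and a $p$-random subset $S$ of $[n]\setminus\{j\}$, put
\[
h(p)=\PP[j\in\cl(S)]=\PP[Y_j\le p],\qquad g_l(p)=\PP[j\parallel_Sl]\quad(l\ne j).
\]
With $p=1-e^{-t}$ we have $\PP[T_j>t]=(1-p)(1-h(p))$. Since $\PP[\xi_j>t]\,dt=dp$, integrating over $t$ yields
\begin{equation}\label{eq:Y}
\E[Y_j]=R_j,\qquad \sigma_j=\E|Y_j-R_j|,\qquad \kappa(j,l)=\int_0^1g_l(p)\,dp,
\end{equation}
and in the same way
\begin{equation}\label{eq:late}
\E[(T_j-t_j)^+]=\E[(Y_j-R_j)^+]=\E[(R_j-Y_j)^+]=\sigma_j/2 .
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
It suffices to show that $\sum_{l\ne j}\kappa(j,l)^2\le160\,\sigma_j$ for each $j$. Write $R=R_j$. If $R=1$ then $\kappa(j,j)=1$ and the sum vanishes, so assume $R<1$.

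The covariance of $\one[j\in\cl(S)]$ and $\one[l\in S]$ is $p\,g_l(p)$. The variables $\one[l\in S]$ are independent, so Bessel's inequality gives $\sum_lg_l^2\le h(1-h)(1-p)/p$. By Minkowski's inequality,
\[
\Bigl(\sum_{l\ne j}\kappa(j,l)^2\Bigr)^{1/2}\le\int_0^R\sqrt{\frac{h(p)}{p}}\,dp+\int_{t_j}^\infty\sqrt{\frac{\PP[T_j>t]}{R}}\,dt .
\]
For $p<R$ we have $h(p)\le\sigma_j/(R-p)$, so the first integral is at most $\pi\sqrt{\sigma_j}$. By~\eqref{eq:late} and the Cauchy--Schwarz inequality, the range $[t_j,t_j+R]$ contributes at most $\sqrt{\sigma_j}$ to the second one. By~\eqref{eq:tail} and~\eqref{eq:late},
\[
\PP[T_j>t_j+R+x]\le\frac{\sigma_j}{R}\,2^{1-x/(2R)},
\]
so the remaining range contributes at most $(4\sqrt2/\log2)\sqrt{\sigma_j}$. We conclude by noting that $(\pi+1+4\sqrt2/\log2)^2<160$.
\end{proof}

\section{Concentration of the retrieval times}\label{sec:upper}

We prove the upper bound in Theorem~\ref{thm:main} in three steps. Suppose that $R_j$ is small and that $\sigma_j$ is comparable to $R_j$. We first show that a short burst of reads can reduce $\rho_j$ by a constant factor. We then show that, with probability bounded away from zero, the bursts that help $j$ at the start still help it just before its last read. Finally we compare the columns. They are retrieved in only $k$ groups, and just before a group is retrieved all its members react to a burst in the same way. The functions $\rho_j$ within a group must then be correlated, and Lemma~\ref{lem:variance} forces $\gamma(G)$ to be large.

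\subsection{Small sets that speed up retrieval}

Let $x$ be a vector of independent, identically distributed bits, and let $f(x)\in\{-1,1\}$. For a set $L$ of coordinates put
\[
f^{=L}(x)=\sum_{B\subseteq L}(-1)^{|L\setminus B|}\,\E[f\mid x_B],\qquad I(f)=\sum_L|L|\,\E[(f^{=L})^2].
\]
The functions $f^{=L}$ are orthogonal and sum to $f$. We need the following theorem of Bourgain~\cite{bourgain}, in the form given by O'Donnell.

\begin{theorem}[{\cite[Theorem 10.47]{odonnell}}]\label{thm:bourgain}
Let $0<\alpha<1/2$ and $\Lambda=I(f)/\alpha$. One can assign to each $x$ a set $J_x$ of at most $\exp(O(\Lambda))$ coordinates so that, with $\mathcal F_x=\{L\subseteq J_x:|L|\le\Lambda\}$,
\[
\E\Bigl[\sum_{L\notin\mathcal F_x}f^{=L}(x)^2\Bigr]\le2\alpha .
\]
\end{theorem}

For the rest of the section we fix $0<\varepsilon\le1$ and let $d=\lceil64\,\varepsilon^{-1}\log(4/\varepsilon)\rceil$. The first part of the next lemma is a quantitative statement in the spirit of~\cite{kalai}, and is only useful when $R_j$ is not too small.

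\begin{lemma}\label{lem:boost}
There is $c\in(0,1)$, depending only on $\varepsilon$ and with $\log(1/c)=O(d^2)$, such that the following hold whenever $\sigma_j\ge\varepsilon R_j$.
\begin{enumerate}
\item We have $\sum_{l\ne j}\kappa(j,l)^2\ge cR_j^{2d+2}$.
\item If $R_j\le c$, then with probability at least $c$ an $R_j$-random subset of $[n]$ contains a set $B$ with $|B|\le d$ and $\rho_j(B)\le(1-c)R_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $R=R_j$, and note that $R<1$ since $\sigma_j>0$. By~\eqref{eq:late} and~\eqref{eq:drift},
\[
\frac{\varepsilon R}{2}\le\E[(R-Y_j)^+]\le\frac{\varepsilon R}{4}+R\,h\bigl((1-\varepsilon/4)R\bigr),
\qquad
\frac{\varepsilon R}{2}\le\E[\rho_j(S_{t_j})]\le R(1-R)(1-h(R)).
\]
Hence $1-R\ge\varepsilon/2$, and $\varepsilon/4\le h\le1-\varepsilon/2$ on the interval $P=[(1-\varepsilon/4)R,R]$. The function $\log(h/(1-h))$ increases by at most $2\log(4/\varepsilon)$ on $P$. So there is a set $P'\subseteq P$ of measure at least $\varepsilon R/8$ on which
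\[
h'\le\frac{16\log(4/\varepsilon)}{\varepsilon R}\,h(1-h).
\]

Let $p\in P'$, let $S$ be a $p$-random subset of $[n]\setminus\{j\}$ with indicator vector $x$, and let $f=2\cdot\one[j\in\cl(S)]-1$. Then $\Var[f]=4h(1-h)\ge\varepsilon/2$, and $I(f)=4p(1-p)h'(p)$ by the Margulis--Russo formula. Apply Theorem~\ref{thm:bourgain} with $\alpha=\Var[f]/4$. We get $\Lambda\le d$, $|\mathcal F_x|\le\exp(O(d^2))$, and
\[
\E\Bigl[\sum_{\emptyset\ne L\in\mathcal F_x}f^{=L}(x)^2\Bigr]\ge\frac{\Var[f]}{2}\ge\frac\varepsilon4 .
\]
Each term is at most $4^d$. Hence, with probability at least $\exp(-O(d^2))$, some term is at least $\exp(-O(d^2))$. For $L\ne\emptyset$, the value $f^{=L}(x)$ is a signed sum of the $2^{|L|}$ numbers $\E[f\mid x_B]-\E[f]$ with $B\subseteq L$. Thus there is $c_0\in(0,1)$, depending only on $\varepsilon$ and with $\log(1/c_0)=O(d^2)$, such that with probability at least $c_0$
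\begin{equation}\label{eq:booster}
\bigl|\,\PP[j\in\cl(S)\mid S\cap B]-h(p)\bigr|\ge c_0\quad\text{for some }B\subseteq[n]\setminus\{j\}\text{ with }|B|\le d .
\end{equation}

Let $\Delta=c_0\varepsilon R/100$, and view $h$ as a distribution function on $\mathbb R$. The integral of $h(p+\Delta)-h(p-\Delta)$ over $p$ is $2\Delta$. This difference therefore exceeds $c_0/2$ on a set of measure at most $\varepsilon R/25$, and we fix $p\in P'$ outside that set. Note that $[p-\Delta,p+\Delta]\subseteq[R/2,1-\varepsilon/4]$.

For a $y$-random set $S\subseteq[n]\setminus\{j\}$, let $h_B^+(y)=\PP[j\in\cl(S\cup B)]$ and $h_B^-(y)=\PP[j\in\cl(S\setminus B)]$. These functions are nondecreasing, and $h_B^-\le h\le h_B^+$. By the choice of $p$,
\begin{equation}\label{eq:persist}
\begin{aligned}
h_B^+(p)\ge h(p)+c_0&\quad\Longrightarrow\quad h_B^+-h\ge c_0/2\ \text{ on }[p,p+\Delta],\\
h_B^-(p)\le h(p)-c_0&\quad\Longrightarrow\quad h-h_B^-\ge c_0/2\ \text{ on }[p-\Delta,p].
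\end{aligned}
\end{equation}

For Part 1, take any $B$ occurring in~\eqref{eq:booster}. It satisfies one of the two hypotheses in~\eqref{eq:persist}. Suppose that $j\in\cl(S\cup B)\setminus\cl(S\setminus B)$, an event that depends only on $S\setminus B$. Adding the elements of $B$ one at a time, we find a value of $S\cap B$ for which $j\parallel_Sl$ for some $l\in B$. Hence $\sum_{l\in B}g_l\ge(\varepsilon R/4)^d(h_B^+-h_B^-)$ on $[p-\Delta,p+\Delta]$, and~\eqref{eq:Y} gives
\[
\sum_{l\in B}\kappa(j,l)\ge(\varepsilon R/4)^d\,\Delta c_0/2 .
\]
Part 1 follows by the Cauchy--Schwarz inequality.

For Part 2, suppose $R\le c_0/(2d)$. Then $h_B^-(p)\ge h(p)-dp>h(p)-c_0$, so the difference in~\eqref{eq:booster} must be positive. Replacing $B$ by $S\cap B$, we see that with probability at least $c_0$ the set $S$ contains some $B$ with $|B|\le d$ and $h_B^+(p)\ge h(p)+c_0$. For such $B$,
\[
R-\rho_j(B)=\int_0^1\bigl(h_B^+(y)-h(y)\bigr)\,dy\ge\frac{\Delta c_0}{2}=\frac{c_0^2\varepsilon}{200}\,R .
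\]
Since $p\le R$, Part 2 follows. We take for $c$ the smallest of the constants obtained.
\end{proof}

\subsection{The state before the last read}

With $c$ as in Lemma~\ref{lem:boost}, set
\[
b=\frac c8,\qquad \theta=\frac{b}{8d},\qquad \eta=c\,(\theta/2)^{2d},\qquad c_1=b^4\eta^2\theta .
\]
Then $\log(1/c_1)=O(d^3)$. Let $A_j$ be the set of columns read strictly before time $T_j$.

\begin{lemma}\label{lem:cov}
Suppose that $\sigma_j\ge\varepsilon R_j$ and $R_j\le c$. Let $\theta^2R_j/2\le w\le\theta^2R_j$, and let $X$ be a copy of $S_w$ independent of the reading process. Then
\[
\E\Bigl[\one[\rho_j(A_j)\ge\theta R_j]\;\Cov_X\bigl(\rho_j(A_j\cup X),\rho_j(X)\bigr)\Bigr]\ge c_1R_j^2 ,
\]
where the covariance is taken over $X$ with $A_j$ fixed. This covariance is always nonnegative.
\end{lemma}

\begin{proof}
We write $\rho=\rho_j$ and $R=R_j$. Nonnegativity is the Harris inequality, as both functions are nonincreasing in $X$.

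The set $X$ can be obtained from an $R$-random set by keeping each element with probability $(1-e^{-w})/R\ge\theta^2/4$. By Part 2 of Lemma~\ref{lem:boost}, we have $\PP[\rho(X)\le(1-c)R]\ge\eta$. Let
\[
\varphi(X)=\min\Bigl\{1,\ \frac2c\Bigl(1-\frac c2-\frac{\rho(X)}{R}\Bigr)^+\Bigr\},
\]
so that $\E[\varphi]\ge\eta$. Let $\tilde X$ be a random set, independent of everything else, whose law has density $\varphi/\E[\varphi]$ with respect to that of $X$. Then $\rho(\tilde X)\le(1-c/2)R$. Define the nondecreasing function
\[
a(A)=\PP[j\in\cl(A\cup\tilde X)].
\]

\textbf{Step 1.} We bound the covariance for a fixed set $A$. The function $\rho(X)+(cR/2)\varphi(X)$ is a nondecreasing function of $\rho(X)$, and hence is nonincreasing in $X$. By the Harris inequality,
\[
\Cov\bigl(\rho(A\cup X),\rho(X)\bigr)\ge-\frac{cR}{2}\Cov\bigl(\rho(A\cup X),\varphi(X)\bigr)
=\frac{cR}{2}\,\E[\varphi]\,\bigl(\E[\rho(A\cup X)]-\E[\rho(A\cup\tilde X)]\bigr).
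\]
We have $\E[\rho(A\cup X)]\ge\rho(A)-\theta^2R$ by~\eqref{eq:drift}, while $\E[\rho(A\cup\tilde X)]\le(1-a(A))\rho(A)$. Since $\theta\le b/2$,
\begin{equation}\label{eq:step1}
a(A)\ge b\ \text{ and }\ \rho(A)\ge\theta R\quad\Longrightarrow\quad\Cov\bigl(\rho(A\cup X),\rho(X)\bigr)\ge2b^2\eta\theta R^2 .
\end{equation}

\textbf{Step 2.} Call $A$ \emph{good} if $a(A)\ge b$ and $\rho(A)\ge bR$. We claim that $(S_t)$ visits a good set with probability at least $2b$. Indeed,
\[
\E\int_0^{T_j}a(S_t)\,dt=R-\E[\rho(\tilde X)]\ge4bR .
\]
The times with $a(S_t)<b$ contribute at most $bR$, and by~\eqref{eq:occupation} so do the times with $\rho(S_t)<bR$. The expected time spent in good sets is therefore at least $2bR$. Once a good set is reached, the expected remaining time is at most $R$. This proves the claim.

\textbf{Step 3.} Let $\psi(A)$ be the probability that, in the process started from $A$, the value of $\rho$ just before the retrieval of $j$ is at least $\theta R$. We set $\psi(A)=0$ if $j\in\cl(A)$. We claim that $\psi(A)\ge b\eta/2$ for every good $A$.

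When column $l$ is read in a state $A'$, the value of $\rho$ drops by $\kappa_{A'}(j,l)$. Call the drop \emph{large} if it exceeds $2\theta R$. By~\eqref{eq:occupation} and~\eqref{eq:kappa},
\[
\psi(A')=\sum_l\int_0^\infty\PP\bigl[j\parallel_{A'\cup S_t}l,\ \rho(A'\cup S_t)\ge\theta R\bigr]\,dt\ \ge\ \sum_l\bigl(\kappa_{A'}(j,l)-\theta R\bigr)^+ .
\]
So in the state $A'$ large drops occur at rate at most $\psi(A')/(\theta R)$. By the Markov property, $\E[\psi(A\cup S_t)]\le\psi(A)$. Starting from $A$, the probability of a large drop during $[0,w]$ is thus at most $w\psi(A)/(\theta R)\le\psi(A)$.

Let $Z_t$ be the sum of the other drops during $[0,t]$, and define $\lambda>0$ by $e^{2\theta R\lambda}=2/\theta$. By convexity, $e^{\lambda z}-1\le z/(\theta^2R)$ for $0\le z\le2\theta R$. As $\sum_l\kappa_{A'}(j,l)\le1$ in every state, we get $\frac{d}{dt}\E[e^{\lambda Z_t}]\le\E[e^{\lambda Z_t}]/(\theta^2R)$. Hence $\E[e^{\lambda Z_w}]\le e$, and
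\[
\PP[Z_w\ge bR]\le e\,(\theta/2)^{b/(2\theta)}=e\,(\theta/2)^{4d}\le b\eta/2 .
\]
On the other hand, starting from a good set $A$, column $j$ is retrieved by time $w$ with probability
\[
\PP[j\in\cl(A\cup X)]\ge\E\bigl[\varphi(X)\,\one[j\in\cl(A\cup X)]\bigr]=a(A)\,\E[\varphi]\ge b\eta .
\]
On this event $\rho$ falls from at least $bR$ to $0$, so there is a large drop or $Z_w\ge bR$. Therefore $b\eta\le\psi(A)+b\eta/2$, as claimed.

Since $a$ is nondecreasing, Steps 2 and 3 and the strong Markov property show that $A_j$ satisfies the hypothesis of~\eqref{eq:step1} with probability at least $b^2\eta$. The lemma follows.
\end{proof}

\subsection{Columns retrieved together}

We now combine Lemmas~\ref{lem:variance} and~\ref{lem:cov}.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Write $\gamma=\gamma(G)$ and take $\varepsilon=\sigma(G)/2\in(0,1]$. Put
\[
M=1+\log_2(2/\theta),\qquad \beta=\frac{(c_1\varepsilon/4)^4}{2M}.
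\]
Then $\beta\le c$ and $\log(1/\beta)=O(d^3)$. The columns with $\sigma_j<\varepsilon R_j$ contribute at most $\varepsilon k$ to $\sum_j\sigma_j=2\varepsilon k$. Since $\sigma_j\le2R_j$, the sum of $R_j$ over the columns with $\sigma_j\ge\varepsilon R_j$ is at least $\varepsilon k/2$. Split these columns into the set $J$ of those with $R_j\le\beta$ and the set $J'$ of the others.

\textbf{Case 1.} $\sum_{j\in J'}R_j\ge\varepsilon k/4$. Part 1 of Lemma~\ref{lem:boost} gives $\gamma\ge c\beta^{2d+1}\varepsilon/4$.

\textbf{Case 2.} $\sum_{j\in J}R_j\ge\varepsilon k/4$. The rank of the columns read so far increases exactly $k$ times. This partitions $[n]$ into $k$ random \emph{groups}, each consisting of the columns retrieved at one of these times. All the columns $j$ in a group $Q$ have the same set $A_j=A_Q$, and they are equivalent under $\parallel_{A_Q}$. Consequently the function
\[
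F_Q(X)=\rho_j(A_Q\cup X)
\]
does not depend on the choice of $j\in Q$.

For $r\in\{1,1/2,1/4,\dots\}$, let $J_r=\{j\in J:r\le R_j<2r\}$ and $Q_r=Q\cap J_r$. Call the pair $(Q,r)$ \emph{active} if $\theta r\le F_Q(\emptyset)<2r$. Each group belongs to at most $M$ active pairs. If $j\in Q_r$ and $\rho_j(A_j)\ge\theta R_j$, then $(Q,r)$ is active.

Fix $r$, and let $X$ be an independent copy of $S_w$ with $w=\theta^2r$. Lemma~\ref{lem:cov} applies to every $j\in J_r$ with this same $X$. As all the covariances are nonnegative, summing over $j$ gives
\[
c_1r\sum_{j\in J_r}R_j\le\E\sum_{Q:\,(Q,r)\text{ active}}\Cov_X\Bigl(F_Q(X),\sum_{j\in Q_r}\rho_j(X)\Bigr).
\]
For an active pair we have $0\le F_Q\le2r$, so $\Var_X[F_Q(X)]\le r^2$. Let $H(Q_r)=\sum_{j,l\in Q_r}\kappa(j,l)^2$. The groups are independent of $X$, so Lemma~\ref{lem:variance} and the Cauchy--Schwarz inequality give
\[
\Var_X\Bigl[\sum_{j\in Q_r}\rho_j(X)\Bigr]\le r\,|Q_r|\,H(Q_r)^{1/2}.
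\]
We bound each covariance by the product of the standard deviations, divide by $r$, and sum over $r$. This yields
\[
\frac{c_1\varepsilon k}{4}\le\E\sum_{(Q,r)\text{ active}}\bigl(r|Q_r|\bigr)^{1/2}H(Q_r)^{1/4}.
\]
The sum has at most $kM$ terms. The sets $Q_r$ are disjoint subsets of $J$, so
\[
\sum r|Q_r|\le\sum_jR_j=k,\qquad \sum H(Q_r)\le k\gamma+\sum_{j\in J}R_j^2\le k(\gamma+\beta).
\]
H\"older's inequality with exponents $2,4,4$ now gives $c_1\varepsilon/4\le(M(\gamma+\beta))^{1/4}$. By the choice of $\beta$, this says that $\gamma\ge\beta$.

In both cases $\log(2/\gamma)=O(d^4)=O(\varepsilon^{-5})$, which is the desired bound.
\end{proof}

\section{Codes with the moments of MDS codes}\label{sec:mds}

\subsection{The characterization}

We return to recovery balanced codes, for which $R_j=k/n$ for all $j$. Let $G_l$ generate the code shortened at coordinate $l$. Its $n-1$ columns are the images of the $G^j$, $j\ne l$, in $\F_q^k/\langle G^l\rangle$. We write $\tau_j(G_l)$ for their retrieval times, with $\tau_j(G_l)=0$ for a zero column. By~\eqref{eq:sum}, their expectations average to $k-1$. We measure the imbalance of the shortened codes by
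\[
V(G)=\frac1{n(n-1)}\sum_{j\ne l}\bigl(\E[\tau_j(G_l)]-(k-1)\bigr)^2 .
\]
Let $W(\tau_j,\mu)$ be the Wasserstein distance, that is, the minimum of $\E|\tau_j-\mu|$ over all couplings.

\begin{theorem}\label{thm:balanced}
Every recovery balanced $[n,k]_q$ code with $1\le k<n$ satisfies
\begin{align}
\frac1n\sum_j\Var[\tau_j]&\ge\Var[\mu]+\Bigl(\bigl(k\gamma(G)/160-\sqrt k\,\bigr)^+\Bigr)^2,\label{eq:varlower}\\
\frac1n\sum_jW(\tau_j,\mu)&\le\frac{Ck}{\bigl(\log(2/\gamma(G))\bigr)^{1/5}}+3\sqrt k .\label{eq:wupper}
\end{align}
For a sequence of such codes with $k\to\infty$, and with $n$ and $q$ varying arbitrarily, the following are equivalent.
\begin{enumerate}
\item $V(G)=o(k)$.
\item $\gamma(G)\to0$.
\item $\frac1n\sum_jW(\tau_j,\mu)=o(k)$.
\item $\frac1n\sum_j\E[\tau_j^m]=\E[\mu^m]+o(k^m)$ for every fixed integer $m\ge2$.
\item $\frac1n\sum_j\Var[\tau_j]=\Var[\mu]+o(k^2)$.
\end{enumerate}
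\end{theorem}

\begin{proof}
Realize $D_j$ using the order of the times $\xi_l$, $l\ne j$. Then $Y_j$ is the $D_j$-th smallest of $n-1$ independent uniform variables, and $D_j$ is independent of their order statistics. Given $D_j$, the variable $nY_j$ has mean $D_j$ and variance $D_j(n-D_j)/(n+1)\le D_j$. By~\eqref{eq:Y} and Proposition~\ref{prop:moments},
\begin{equation}\label{eq:D}
n\sigma_j=\E|nY_j-k|\le\E|D_j-k|+\sqrt k\le\bigl(\Var[\tau_j]-\Var[\mu]\bigr)^{1/2}+\sqrt k .
\end{equation}
The average of $n\sigma_j$ over $j$ is $k\sigma(G)$. So~\eqref{eq:varlower} follows from Jensen's inequality and the lower bound in Theorem~\ref{thm:main}.

By~\eqref{eq:poisson}, we have $W(\tau_j,nT_j^*)\le n\sigma_j+\sqrt k$, and the law of $nT_j^*$ depends only on $n$ and $k$. For an MDS code, \eqref{eq:D} gives $n\sigma_j\le\sqrt k$, whence $W(\mu,nT_j^*)\le2\sqrt k$. The triangle inequality and the upper bound in Theorem~\ref{thm:main} give~\eqref{eq:wupper}.

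We turn to the equivalences. By~\eqref{eq:kappa}, for $j\ne l$ we have
\[
\kappa(j,l)=\frac kn-\frac{\E[\tau_j(G_l)]}{n-1}=\frac{n-k}{n(n-1)}-\frac{\E[\tau_j(G_l)]-(k-1)}{n-1}.
\]
The last fraction sums to zero over $j\ne l$, and therefore
\begin{equation}\label{eq:gammaV}
\gamma(G)=\frac{(n-k)^2}{kn(n-1)}+\frac{n}{n-1}\cdot\frac{V(G)}{k}.
\end{equation}
The first term is at most $1/k$, so Conditions 1 and 2 are equivalent. Condition 2 implies Condition 3 by~\eqref{eq:wupper}. As in~\eqref{eq:tail}, we have $\PP[\tau_j>2ik]\le2^{-i}$ for all integers $i\ge0$, and the same holds for $\mu$. Under an optimal coupling, the Cauchy--Schwarz inequality then gives
\[
\bigl|\E[\tau_j^m]-\E[\mu^m]\bigr|\le m\,W(\tau_j,\mu)^{1/2}\,\E[(\tau_j+\mu)^{2m-1}]^{1/2}\le C_m\,k^m\bigl(W(\tau_j,\mu)/k\bigr)^{1/2},
\]
with $C_m$ depending only on $m$. Thus Condition 3 implies Condition 4, which implies Condition 5. Finally, Condition 5 implies Condition 2 by~\eqref{eq:varlower}.
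\end{proof}

\begin{remark}
The averages above are also averages over information strands. The reads that increase the rank form an information set, which contains each $j$ with probability $\kappa(j,j)=k/n$. Averaging over all the columns is thus the same as averaging over the information strands of the corresponding random systematic generator matrix.
\end{remark}

Combining~\eqref{eq:wupper} with~\eqref{eq:gammaV} gives the following.

\begin{corollary}\label{cor:short}
Let $2\le k<n$. If an $[n,k]_q$ code and all its shortenings at one coordinate are recovery balanced, then $\frac1n\sum_jW(\tau_j,\mu)=O\bigl(k/(\log k)^{1/5}\bigr)$.
\end{corollary}

\subsection{Comparisons}

The hypothesis of Corollary~\ref{cor:short} holds whenever the permutations of the columns that preserve linear independence form a doubly transitive group. In that case all the $\tau_j$ have the same law. This includes the Hamming and simplex codes, so the differences from MDS codes observed in~\cite{source} are $o(k^m)$ for the $m$-th moment. The next example shows that for other recovery balanced codes the difference persists.

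\begin{example}
Let $G$ consist of all the binary columns of weight $1$ or $2$. These behave as the edges of the complete graph on $k+1$ vertices, an edge being retrieved when its endpoints become connected. By symmetry the code is recovery balanced. By the Erd\H{o}s--R\'enyi theorem on the giant component~\cite{er}, we have $\PP[\tau_j\le tk]\to z^2$, where $z$ is the largest root of $z=1-e^{-2tz}$. Hence
\[
\frac{\Var[\tau_j]}{k^2}\longrightarrow\int_0^1\Bigl(\frac{\log(1-z)}{2z}\Bigr)^2\,2z\,dz-1=\zeta(3)-1\approx0.202 .
\]
The rate tends to $0$, so $\Var[\mu]=o(k^2)$, and all five conditions of Theorem~\ref{thm:balanced} fail.
\end{example}

The lower bound in Theorem~\ref{thm:main} was proved one column at a time. The upper bound cannot be.

\begin{example}\label{ex:spike}
Let $G$ be the binary matrix with $k=N+1$ whose columns are $G^1=e_1$ and the $2N$ vectors $e_i$ and $e_1+e_i$, for $2\le i\le k$. For $j=1$ we have $h(p)=1-(1-p^2)^N$. So $\sqrt N\,Y_1$ converges to a nonconstant limit, and $R_1$ and $\sigma_1$ both have order $N^{-1/2}$. By symmetry $\kappa(1,l)\le1/(2N)$ for $l\ne1$. Thus $\sum_{l\ne1}\kappa(1,l)^2=o(R_1)$, although $\sigma_1/R_1$ does not tend to $0$.
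\end{example}

Finally, the lower bound in Theorem~\ref{thm:main} is sharp up to its constant: the identity matrix with one column repeated has $\sigma(G)=\gamma(G)=1/(2k)$. We do not claim that the logarithmic upper bound is sharp, and we do not know whether it can be replaced by a power of $\gamma(G)$. The exponent could be at most $1/2$, since MDS codes of rate $1/2$ have $\gamma(G)$ of order $1/k$ and $\sigma(G)$ of order $1/\sqrt k$.

\end{document}
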